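# On the limits of the Metropolis–Hastings importance sampling estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Metropolis–Hastings (MH) importance sampling estimator of Rudolf and Sprungk averages over all proposed states, and its asymptotic variance contains no autocorrelation term. We ask how well it can do in the most favourable circumstances. For Gaussian random walk proposals we show that no favourable high-dimensional target exists. For every density on $\mathbb R^d$ and every proposal covariance, a worst-case mean squared error below $1/2$ requires exponentially many steps. Once the chain has moved, a single proposal carries almost all the weight in any run of subexponential length. For arbitrary random walk proposals we bound the asymptotic variance from below by a multiple of $(64/27)^{d/2}$, with the optimal base. Finally, for every target and integrand we determine exactly the largest factor by which the estimator can beat the classical MH average. In the worst case over bounded integrands this factor is $8$.

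## 1 Introduction

*Motivation.* Let $\mu$ be a probability measure on $(G,\mathcal G)$ with density $\rho/Z$ w.r.t. a $\sigma$-finite measure $\mu_0$, where $Z$ is unknown. The MH algorithm with proposal kernel $P$ generates states $X_j$ and proposals $Y_j\sim P(X_j,\cdot)$. From the same run one can approximate $\mathbb E_\mu(f)=\int f\,\mathrm d\mu$ by either of
$$
S_n(f)=\frac1n\sum_{j=1}^n f(X_j),\qquad
A_n(f)=\frac{\sum_{j=1}^n W_jf(Y_j)}{\sum_{j=1}^nW_j},\qquad W_j=\frac{\mathrm d\mu}{\mathrm dP(X_j,\cdot)}(Y_j).
$$
Rudolf and Sprungk [RS20] proved that the asymptotic variance $\sigma_A^2(f)$ of $A_n$ is free of correlation terms, unlike the asymptotic variance $\sigma_S^2(f)$ of $S_n$. In their probit regression experiment with a Gaussian random walk, the variance of $A_n$ relative to that of $S_n$ is $0.30$ in dimension $2$ and $3.86$ in dimension $9$. They suggest the usual degeneration of importance sampling as the cause.

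Ordinary importance sampling, however, degenerates only when proposal and target do not match. In every dimension there are targets for which a Gaussian proposal is perfect. Since $\rho$ enters the weights and is arbitrary, one might expect the same for $A_n$. We therefore ask about its best case. Is there any high-dimensional target for which $A_n$ works with a random walk? And if the proposal may be chosen freely, how much can be gained by passing from $S_n$ to $A_n$?

*Main Result.* Write $f_c=f-\mathbb E_\mu(f)$. We prove the following.

- Theorem 5: For every target density on $\mathbb R^d$ and every random walk proposal,
$$\sigma_A^2(f)\ge (64/27)^{d/2}\big(\mathbb E_\mu|f_c|^{2/3}\big)^3,$$
and $64/27$ cannot be increased.
- Theorem 10, the central result: There are absolute constants $c,C>0$ such that, for every target density on $\mathbb R^d$, every Gaussian random walk proposal and $2\le n\le e^{cd}$, the stationary chain satisfies
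$$\sup_{|f|\le1}\mathbb E|A_n(f)-\mathbb E_\mu(f)|^2\ge\tfrac12 .$$
Moreover, after a burn-in in which the chain has moved, all weights other than the largest add up, in expectation, to a fraction at most $C\sqrt{\log(nd)/d}$ of the largest.
- Theorem 13: On any state space, for nonconstant $f\in L^2(\mu)$,
$$
\sup_P\frac{\sigma_S^2(f)}{\sigma_A^2(f)}=2\sup_B\left(\frac{\int_Bf_c\,\mathrm d\mu}{\int_B\int_{B^c}\min\{|f_c(x)|,|f_c(y)|\}\,\mu(\mathrm dy)\mu(\mathrm dx)}\right)^2 .
$$
This is finite exactly when $f$ is essentially bounded. For atomless $\mu$, the worst-case variances over $|f|\le 1$ compare with the sharp constant $8$ (Corollary 14).

No smoothness, convexity, product structure or mixing rate is assumed.

*Related literature.* A version of $A_n$ for normalized densities appears in Casella and Robert [CR96]. The theory in [RS20] consists of limit theorems and an upper error bound. For independence proposals, $A_n$ is ordinary self-normalized importance sampling. In that case it is compared with $S_n$ in [Li96, DL18, DJKW24], and Deligiannidis and Lee [DL18] show that $\sigma_A^2\le\sigma_S^2$. Franks and Vihola [FV20] compare $S_n$ with a different estimator, which reweights a chain with an approximate target, under bounds on the weights. We know of no earlier comparison of $\sigma_A^2$ and $\sigma_S^2$ for general state-dependent proposals.

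For independent samples, the cost of importance sampling is related to divergences between target and proposal in [APSS17, CD18]. The closest precursor of Theorem 10 is the weight collapse theorem of Bengtsson, Bickel and Li [BBL08]. They treat independent samples in Gaussian and product models, with $\log n$ of order below $d^{1/3}$, and indicate the range $\log n=o(d)$ in the Gaussian case. Their proof uses a normal approximation of the log-weights. Here the log-weights are dependent and contain an arbitrary function $\log\rho$, so that tool is unavailable.

We use instead the rectangle lemma behind Razborov's lower bound for set disjointness in communication complexity [Ra92]. Theorem 5 rests on the sharp reverse Young inequality [BL76], whose use for entropy power inequalities is classical [DCT91]. Theorem 13 uses the level set argument familiar from Cheeger's inequality [LS88].

*Outline.* Section 2 fixes notation and collects known results. Section 3 treats random walk proposals, and Section 4 determines the largest possible gain. Section 5 contains two examples, and Section 6 concludes.

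## 2 Preliminaries on the two estimators

### 2.1 The Metropolis–Hastings algorithm and its weights

All proposal kernels are required to satisfy the standing condition of [RS20].

**Assumption 1.** We have $P(x,\mathrm dy)=p(x,y)\mu_0(\mathrm dy)$ with $p$ jointly measurable, and $p(x,y)>0$ for all $x$ whenever $\rho(y)>0$.

Put $w(x,y)=\rho(y)/(Zp(x,y))$ if $\rho(y)>0$, and $w(x,y)=0$ otherwise. Chains always start in $\{\rho>0\}$. The proposal $Y_j\sim P(X_j,\cdot)$ is accepted with probability
$$\alpha(X_j,Y_j),\qquad \alpha(x,y)=\min\{1,w(x,y)/w(y,x)\},$$
in which case $X_{j+1}=Y_j$. Otherwise $X_{j+1}=X_j$. The resulting kernel $K$ is $\mu$-reversible and $\mu$-irreducible. The weights are $W_j=w(X_j,Y_j)$. If they all vanish, we set $A_n(f)=f(Y_1)$.

### 2.2 Asymptotic variances and mean squared error

We write $\iint$ for integration w.r.t. $\mu(\mathrm dx)\mu(\mathrm dy)$ and define
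$$
\sigma_A^2(f)=\iint f_c(y)^2w(x,y),\qquad \kappa=\iint w(x,y).
$$

**Proposition 2** ([RS20]). If $f\in L^1(\mu)$ and $\sigma_A^2(f)<\infty$, then $\sqrt n(A_n(f)-\mathbb E_\mu(f))$ converges in distribution to $\mathcal N(0,\sigma_A^2(f))$. If $X_1\sim\mu$ and $|f|\le1$, then $\mathbb E|A_n(f)-\mathbb E_\mu(f)|^2\le4\kappa/n$.

For $f\in L^2(\mu)$ and $X_1\sim\mu$ let $\sigma_S^2(f)=\lim_n n\operatorname{Var}S_n(f)\in[0,\infty]$. Since $\alpha(x,y)P(x,\mathrm dy)=\mu(\mathrm dy)/\max\{w(x,y),w(y,x)\}$, the Dirichlet form of $K$ is
$$
\mathcal E(g)=\frac12\iint\frac{(g(x)-g(y))^2}{\max\{w(x,y),w(y,x)\}}. \tag{1}
$$

**Proposition 3** ([CPS90]; see also [DL18, Section 2]). For $f\in L^2(\mu)$,
$$
\sigma_S^2(f)+\operatorname{Var}_\mu(f)=2\sup_{g\in L^2(\mu)}\big(2\,\mathbb E_\mu(f_cg)-\mathcal E(g)\big).
$$

Optimizing over the multiples of a fixed nonconstant $g$ gives
$$
\sigma_S^2(f)+\operatorname{Var}_\mu(f)\ge 2\,\big(\mathbb E_\mu(f_cg)\big)^2/\mathcal E(g). \tag{2}
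$$

## 3 The MH importance sampling estimator with random walk proposals

In this section $G=\mathbb R^d$ and $P(x,\mathrm dy)=q(y-x)\,\mathrm dy$ for a positive probability density $q$. The weights do not depend on the choice of reference measure, so we take $\mu_0$ to be Lebesgue measure and $Z=1$.

### 3.1 A sharp lower bound for the asymptotic variance

For $g\ge0$ and $r>0$ write $\|g\|_r=(\int g^r\,\mathrm dx)^{1/r}$. We need one case of the sharp reverse Young inequality.

**Proposition 4** ([BL76]; [Ba98, Theorem 1]). For measurable $g,h\ge0$ on $\mathbb R^d$,
$$\|g*h\|_{1/2}\ge(64/27)^{d/2}\,\|g\|_{2/3}\|h\|_{2/3}.$$

In the notation of [Ba98] the constant is $(C_{2/3}^2/C_{1/2})^d$, with $C_{2/3}^2=4/3^{3/2}$ and $C_{1/2}=1/2$. Infinite norms are covered by monotone convergence.

**Theorem 5.**

1. For every $\rho$, every $q$ and every $f\in L^1(\mu)$,
$$\sigma_A^2(f)\ge(64/27)^{d/2}\big(\mathbb E_\mu|f_c|^{2/3}\big)^3 .$$
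2. Let $\mu$ be uniform on the centred ball $B_d$ of radius $\sqrt d$, let $P(x,\cdot)=\mathcal N(x,\frac83I)$, and let $f$ be the sign of the first coordinate. Then $\mathbb E_\mu|f_c|^{2/3}=1$ and
$$\sigma_A^2(f)=\kappa\le10\,d^{3/2}(64/27)^{d/2}.$$

*Proof.* **To 1.:** Put $g=f_c^2\rho^2$ and $h(x)=\rho(-x)$. Substituting $z=y-x$ and applying the Cauchy–Schwarz inequality with $\int q=1$, we get
$$
\sigma_A^2(f)=\int\frac{(g*h)(z)}{q(z)}\,\mathrm dz\ge\|g*h\|_{1/2}.
$$
The claim follows from Proposition 4, because a second application of Cauchy–Schwarz gives
$$
\|g\|_{2/3}\|h\|_{2/3}=\Big(\int|f_c|^{4/3}\rho^{4/3}\,\mathrm dx\int\rho^{2/3}\,\mathrm dx\Big)^{3/2}\ge\Big(\int|f_c|^{2/3}\rho\,\mathrm dx\Big)^3 .
$$

**To 2.:** We have $|f_c|=1$ almost everywhere, and
$$
\kappa=\frac{(16\pi/3)^{d/2}}{\operatorname{vol}(B_d)^3}\int_{B_d}\int_{B_d}e^{3|x-y|^2/16}\,\mathrm dx\,\mathrm dy .
$$
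Use $\mathbf 1_{B_d}(x)\le e^{3(d-|x|^2)/4}$ in both variables. The quadratic form $\frac32s^2+\frac32t^2-\frac38(s-t)^2$ has eigenvalues $\frac32$ and $\frac34$. Hence the double integral is at most $e^{3d/2}(2\pi)^d(8/9)^{d/2}$, and
$$
\kappa\le\left(\frac{(2\pi e)^{d/2}}{\operatorname{vol}(B_d)}\right)^3(64/27)^{d/2}.
$$
By Stirling's formula the fraction equals $\Gamma(\frac d2+1)(2e/d)^{d/2}\le e^{1/6}\sqrt{\pi d}$. Finally, $e^{1/2}\pi^{3/2}<10$. ∎

A large asymptotic variance may be caused by events that are never seen in a run of realistic length [CD18]. So Theorem 5 alone does not show that $A_n$ fails. The rest of this section proves that it does fail for Gaussian increments.

### 3.2 A shift inequality

For standard Gaussian increments, $\log w(x,y)$ is the sum of a function of $x$, a function of $y$ and $-\langle x,y\rangle$. The target affects only the function of $y$. We show that such separate terms cannot confine the inner product to a short interval, even on very rare events.

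We begin on the discrete cube. Let $\xi,\eta$ be independent and uniform on $\{0,1\}^m$. For $H\subseteq\{0,1\}^m\times\{0,1\}^m$ and an integer $\ell\ge0$ put
$$\pi_\ell(H)=\mathbb P\big((\xi,\eta)\in H,\ \langle\xi,\eta\rangle=\ell\big).$$
The first lemma is a variant of Razborov's lemma [Ra92]. That its leading constant can be taken close to one was shown in [BFPS15]. We prove the form we need.

**Lemma 6.** For every rectangle $R=R_1\times R_2$, every $\ell\ge 0$ and $0<\varepsilon\le1/20$,
$$\pi_{\ell+1}(R)\ge(1-20\varepsilon)\pi_\ell(R)-9e^{-\varepsilon^2m}.$$

*Proof.* The right-hand side is negative if $\varepsilon m<1$. Since $\langle\xi,\eta\rangle$ is binomial with parameters $m$ and $1/4$, Hoeffding's inequality shows that it is also negative if $\ell\ge(\frac14+\varepsilon)m$. We may thus assume $\ell+1\le(\frac14+2\varepsilon)m$. Then $k:=m-\ell\ge m/2$ and
$$
\frac{\mathbb P(\langle\xi,\eta\rangle=\ell+1)}{\mathbb P(\langle\xi,\eta\rangle=\ell)}=\frac{k}{3(\ell+1)}\ge\frac{3/4-2\varepsilon}{3/4+6\varepsilon}\ge1-11\varepsilon. \tag{3}
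$$

Fix a set $S$ of $\ell$ coordinates. For $i\notin S$ take independent bits $T_i,z_i$ with $\mathbb P(T_i=1)=1/2$ and $\mathbb P(z_i=1)=2/3$. Define
$$
(\xi_i',\eta_i')=\begin{cases}(1,1),&i\in S,\\ (z_i,0),&i\notin S,\ T_i=0,\\ (0,z_i),&i\notin S,\ T_i=1.\end{cases}
$$
Outside $S$ these pairs are independent and uniform on $\{(0,0),(1,0),(0,1)\}$. Let $r_0=\mathbb P((\xi',\eta')\in R)$. Let $r_1$ be the same probability after a uniformly chosen coordinate outside $S$ has been overwritten with $(1,1)$. Averaged over $S$, the numbers $r_0$ and $r_1$ are the conditional probabilities of $R$ given $\langle\xi,\eta\rangle=\ell$ and $\ell+1$, respectively. By (3) it suffices to prove
$$
r_1\ge(1-9\varepsilon)r_0-9e^{-2\varepsilon^2k}. \tag{4}
$$

Fix $i\notin S$ and condition on $(T_l)_{l\ne i}$. The vectors $(\xi'_l)_{l\neq i}$ and $(\eta'_l)_{l\ne i}$ are then independent. If coordinate $i$ is set to $(s,t)\in\{0,1\}^2$, the conditional probability of $R$ therefore has the form $g_sh_t$ with $g_s,h_t\ge0$. We have
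$$
\begin{aligned}
g_1h_1&\ge g_0h_0-(g_0-g_1)_+h_0-g_0(h_0-h_1)_+,\\
\tfrac13(g_0h_0+g_1h_0+g_0h_1)&\le g_0h_0+(g_1-g_0)_+h_0+g_0(h_1-h_0)_+ .
\end{aligned}
$$
The left-hand side of the second line has expectation $r_0$. Thus
$$
\mathbb E(g_1h_1)\ge r_0-\mathbb E\big(|g_1-g_0|h_0+g_0|h_1-h_0|\big).
$$
Put $c_i=\mathbb E[\mathbf 1_R(\xi',\eta')(z_i-\frac23)\mid T]$. This equals $\frac29(g_1-g_0)h_0$ if $T_i=0$, and $\frac29g_0(h_1-h_0)$ if $T_i=1$. So the last display reads $\mathbb E(g_1h_1)\ge r_0-9\,\mathbb E|c_i|$. Averaging over $i$ yields
$$
r_1\ge r_0-9\,\mathbb E\big[\mathbf 1_R(\xi',\eta')L\big],\qquad L=\frac1k\sum_{i\notin S}\operatorname{sgn}(c_i)\big(z_i-\tfrac23\big).
$$
Now $L\le1$, and Hoeffding's inequality, applied conditionally on $T$, gives $\mathbb P(L>\varepsilon)\le e^{-2\varepsilon^2k}$. The expectation is therefore at most $\varepsilon r_0+e^{-2\varepsilon^2k}$, which proves (4). ∎

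The acceptance step does not define a rectangle, so we need a larger class of sets. Call $D\subseteq\{0,1\}^m\times\{0,1\}^m$ *nested* if its sections $D_\xi=\{\eta:(\xi,\eta)\in D\}$ are totally ordered by inclusion. The approximation in the next proof is a simple case of a standard device for product distributions, cf. [KNR99].

**Lemma 7.** If $H$ is a Boolean combination of four nested sets, then for $\ell\ge0$ and $0<\varepsilon\le1/20$,
$$\pi_{\ell+1}(H)\ge(1-20\varepsilon)\pi_\ell(H)-737e^{-\varepsilon^2m/5}.$$

*Proof.* Let $N=\lceil e^{\varepsilon^2m/5}\rceil$. Classify the points $\xi$ by the four integers $\lfloor N2^{-m}|D_\xi|\rfloor$, where $D$ runs through the nested sets. There are at most $(N+1)^4$ classes. For two points of the same class, the sections of each $D$ are comparable by inclusion, so they differ by a set of probability at most $1/N$. The sections of $H$ then differ by a set of probability at most $4/N$.

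Choose a representative $\xi^*$ in each class, and let $H'$ be the disjoint union of the rectangles (class of $\xi^*$) $\times\,H_{\xi^*}$. Then $H\triangle H'$ has probability at most $4/N$. Applying Lemma 6 to each rectangle, we obtain the claim with error term
$$8/N+9(N+1)^4e^{-\varepsilon^2m}\le(8+9\cdot3^4)\,e^{-\varepsilon^2m/5}.\qquad∎$$

We now transfer this to two consecutive Gaussian steps.

**Lemma 8.** Let $x_0\in\mathbb R^d$, $X\sim\mathcal N(x_0,I)$ and, given $X$, $Y\sim\mathcal N(X,I)$. For measurable $u,v,a,b,\tau\colon\mathbb R^d\to[0,\infty)$ put
$$
W=u(X)v(Y)e^{|Y-X|^2/2},\qquad
M=\begin{cases}\max\{a(X),b(Y)\},&\tau(X)<v(Y),\\ \max\{a(X),b(X)\},&\text{otherwise}.\end{cases}
$$
Then for all $t>0$ and $0<\varepsilon\le1/20$,
$$
\mathbb P(W>e\,tM)\ge(1-20\varepsilon)\,\mathbb P(W>tM)-1500\,d\,e^{-\varepsilon^2d/200}.
$$

*Proof.* By translation we may assume $x_0=0$. The coordinate pairs $(X^{(i)},Y^{(i)})$ are independent. On $[-1,1]^2$ their density is at least $e^{-5/2}/(2\pi)>1/80$. Each pair can therefore be generated by drawing it uniformly from this square with probability $1/20$, and from a residual distribution otherwise. In the first case we represent it as
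$$(X^{(i)},Y^{(i)})=(s_i-\xi_i,\ s_i'+\eta_i),$$
where $s_i$ is uniform on $[0,1]$, $s_i'$ is uniform on $[-1,0]$, and $\xi_i,\eta_i$ are fair bits, all independent. Let $m$ be the number of coordinates of this first kind. Chernoff's bound gives $\mathbb P(m<d/40)\le e^{-d/160}$.

Condition on everything except the bits, and suppose $m\ge d/40$. Then $X$ is a function of $\xi$ and $Y$ is a function of $\eta$, with $\xi,\eta$ independent and uniform on $\{0,1\}^m$. The only term of $\frac12(s_i'-s_i+\xi_i+\eta_i)^2$ that involves both bits is $\xi_i\eta_i$. Hence
$$W=\tilde u(\xi)\tilde v(\eta)e^{\langle\xi,\eta\rangle}$$
for some $\tilde u,\tilde v\ge0$. For $0\le\ell\le m$ let $H_\ell=\{e^\ell\tilde u(\xi)\tilde v(\eta)>tM\}$. This set is a Boolean combination of
$$
\{\tau(X)<v(Y)\},\quad\{e^\ell\tilde u\tilde v>ta(X)\},\quad\{e^\ell\tilde u\tilde v>tb(X)\},\quad\{e^\ell\tilde u\tilde v>tb(Y)\}.
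$$
All four sets are nested. The sections of the first are superlevel sets of $v(Y)$, those of the second and third are superlevel sets of $\tilde v$, and those of the fourth increase with $\tilde u(\xi)$.

The conditional probability of $\{W>tM\}$ equals $\sum_{\ell=0}^m\pi_\ell(H_\ell)$, and that of $\{W>e\,tM\}$ is at least $\sum_{\ell=0}^m\pi_{\ell+1}(H_\ell)$. Apply Lemma 7 to each term and remove the conditioning. The total error is at most
$$737(d+1)e^{-\varepsilon^2d/200}+e^{-d/160}\le1500\,d\,e^{-\varepsilon^2d/200}.\qquad∎$$

### 3.3 Collapse of the weights and mean squared error

Let $P(x,\cdot)=\mathcal N(x,\Sigma)$ with an arbitrary positive definite $\Sigma$. For a burn-in length $0\le n_0<n$ define
$$
\Delta_{n_0,n}=\frac{\sum_{n_0<j\le n}W_j}{\max_{n_0<j\le n}W_j}-1,
$$
and set $\Delta_{n_0,n}=0$ if these weights all vanish. The largest normalized weight is $1/(1+\Delta_{n_0,n})$.

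Lemma 8 applies to the chain for two reasons. Every state other than the initial one was itself a Gaussian proposal. Also, the rest of the run depends on a given step only through the state in which that step ends. To cover some initial states as well, we use a set $G_*$ on which the initial distribution is dominated by that of a proposal.

**Proposition 9.** Let $n\ge2$ and assume $\varepsilon:=30\sqrt{\log(nd)/d}\le1/40$. Let $G_*$ be a Borel set, possibly empty, and $\lambda$ a probability measure such that
$$\mathbb P(X_1\in B\cap G_*)\le nd\cdot\lambda P(B)\quad\text{for all Borel sets }B. \tag{5}$$
Let $E$ be the event that $X_1\in G_*$ or that at least one of $Y_1,\dots,Y_{n_0}$ is accepted. Then
$$\mathbb E[\Delta_{n_0,n}\mathbf 1_E]\le320\,\varepsilon .$$

*Proof.* A linear change of variables leaves the weights unchanged, so let $\Sigma=I$. Realize the chain from $X_1$ and independent variables $\zeta_j\sim\mathcal N(0,I)$ and $U_j\sim\mathrm{Unif}[0,1]$, where $Y_j=X_j+\zeta_j$ is accepted if and only if $U_j\rho(X_j)<\rho(Y_j)$. Then
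$$W_j=(2\pi)^{d/2}\rho(Y_j)e^{|Y_j-X_j|^2/2}.$$
Let $M_j=\max\{W_l:n_0<l\le n,\ l\ne j\}$, where empty maxima are zero. For integers $s\ge0$ put
$$
F(s)=\sum_{n_0<j\le n}\mathbb P\big(E,\ W_j>e^{-s}M_j\big).
$$
At most one index satisfies $W_j>M_j$, so $F(0)\le1$. We show that $F$ grows slowly. Write $\delta=1500\,d\,e^{-\varepsilon^2d/200}$.

Fix $j$ with $n_0<j\le n$, and partition $E$ into events $E_{ij}$, $0\le i<j$. Here $i$ is the index of the last accepted proposal before step $j$, and $i=0$ means that there is none.

Let $i\ge1$. Condition on $X_1$, on all $U_l$, and on all $\zeta_l$ with $l\notin\{i,j\}$. Then $x_0:=X_i$ is fixed, and $X:=x_0+\zeta_i$ and $Y:=X+\zeta_j$ are distributed as in Lemma 8. Moreover:

- $u(X):=(2\pi)^{d/2}\mathbf 1_{E_{ij}}$ and $a(X):=\max_{n_0<l<j}W_l$ are functions of $X$ alone;
- $\max_{j<l\le n}W_l=b(X_{j+1})$ for a function $b$ determined by $(\zeta_l,U_l)_{l>j}$;
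- on $E_{ij}$ we have $(X_j,Y_j)=(X,Y)$.

Take $v=\rho$ and $\tau=U_j\rho$. In the notation of Lemma 8 we then have $W=\mathbf 1_{E_{ij}}W_j$, and $M=M_j$ on $E_{ij}$. After averaging over the conditioning, the lemma gives
$$
\mathbb P(E_{ij},\,W_j>e^{1-s}M_j)\ge(1-20\varepsilon)\,\mathbb P(E_{ij},\,W_j>e^{-s}M_j)-\delta. \tag{6}
$$

Now let $i=0$, so that $E_{0j}\subseteq\{X_1\in G_*\}$. By (5), the law of $X_1$ restricted to $G_*$ is $nd\cdot g\,\lambda P$ for some measurable $g$ with values in $[0,1]$. This measure can be written as
$$
nd\int\!\!\int_0^1\mathbf 1\{r<g(x)\}\,P(x_0,\mathrm dx)\,\mathrm dr\,\lambda(\mathrm dx_0).
$$
Fix $x_0$, $r$, all $U_l$ and all $\zeta_l$ with $l\ne j$. The previous argument applies with $X\sim\mathcal N(x_0,I)$ as the initial state and with the extra factor $\mathbf 1\{r<g(X)\}$ in $u$. It yields (6) with $nd\,\delta$ in place of $\delta$.

Sum over $i$ and $j$. The assumption on $\varepsilon$ forces $d>10^5$, so the errors add up to at most
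$$n(n+nd)\delta\le3000\,(nd)^{-5/2}\le\beta,\qquad\text{where }\beta:=20\varepsilon\le\tfrac12 .$$
Consequently,
$$F(s)-F(s-1)\le\beta\,(F(s)+1),\qquad s\ge1 .$$
It follows that $F(s)+1\le2(F(s-1)+1)$, and hence $F(s)+1\le2^{s+1}$.

Apart from one maximizing index, every $j$ with $W_j>0$ contributes $W_j/M_j\in(0,1]$ to $\Delta_{n_0,n}$. Sorting these ratios into the intervals $(e^{-s},e^{1-s}]$, we obtain
$$
\mathbb E[\Delta_{n_0,n}\mathbf 1_E]\le\sum_{s\ge1}e^{1-s}\big(F(s)-F(s-1)\big)\le\beta\sum_{s\ge1}e^{1-s}2^{s+1}=\frac{4e}{e-2}\,\beta\le16\beta.\qquad∎
$$

**Theorem 10.** There are absolute constants $c,C>0$ such that the following holds for every $d$, every probability density $\rho$ on $\mathbb R^d$, every proposal $P(x,\cdot)=\mathcal N(x,\Sigma)$ and every $n$ with $2\le n\le e^{cd}$.

1. For any initial distribution and any $n_0<n$,
$$\mathbb E\big[\Delta_{n_0,n}\,\mathbf 1\{X_{n_0+1}\ne X_1\}\big]\le C\sqrt{\frac{\log(nd)}d}.$$
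2. If $X_1\sim\mu$, then
$$\sup_{|f|\le1}\mathbb E|A_n(f)-\mathbb E_\mu(f)|^2\ge\frac12 .$$

*Proof.* The condition on $n$ implies $d\ge(\log2)/c$ and $\log(nd)/d\le c+(\log d)/d$. We can thus choose $c$ so small that $d\ge5$ and that $\varepsilon\le10^{-4}$ in Proposition 9.

**To 1.:** Apply Proposition 9 with $G_*=\emptyset$.

**To 2.:** Let $\rho_P$ be the density of $\mu P$ and put $G_*=\{\rho\le nd\,\rho_P\}$. Then (5) holds with $\lambda=\mu$. We distinguish two cases.

Suppose first that $\mu(G_*)\le3/5$. Each $Y_j$ has law $\mu P$, and $\mu P(G_*^c)\le1/(nd)$. So with probability at least $1-1/d\ge4/5$ all $n$ proposals lie in $G_*$. For $f=\mathbf 1_{G_*}-\mathbf 1_{G_*^c}$ we then have $A_n(f)=1$, whereas $\mathbb E_\mu(f)\le1/5$. The mean squared error is at least $(4/5)^3>1/2$.

Suppose now that $\mu(G_*)>3/5$. Partition $\mathbb R^d$ into sets $B_1,\dots,B_{20}$ of $\mu$-measure $1/20$. Average the squared error over the $2^{20}$ functions $f=\sum_i\pm\mathbf 1_{B_i}$. The average equals
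$$
\sum_{i=1}^{20}\Big(A_n(\mathbf 1_{B_i})-\frac1{20}\Big)^2=\sum_{i=1}^{20}A_n(\mathbf 1_{B_i})^2-\frac1{20}\ge\frac1{(1+\Delta_{0,n})^2}-\frac1{20}\ge\frac{19}{20}-2\Delta_{0,n}.
$$
Take expectations on the event $\{X_1\in G_*\}$ and use Proposition 9 with $n_0=0$. One of these functions has mean squared error at least $\frac35\cdot\frac{19}{20}-640\varepsilon>\frac12$. ∎

**Remark 11.** The exponential range in Theorem 10 is optimal up to the value of $c$. For the target and proposal in the second part of Theorem 5, Proposition 2 gives a small error as soon as $n\gg d^{3/2}(64/27)^{d/2}$. For $n\ge d$, the rate in part 1 is the one that [BBL08] report for independent log-normal weights.

Part 1 concerns every integrand. For $|f|\le1$, the estimate computed after burn-in lies within $2\Delta_{n_0,n}$ of a single value $f(Y_j)$. So if the chain has moved and $\log n=o(d)$, the estimate of any probability is typically close to $0$ or to $1$.

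The chain itself may mix quickly. If $-\log\rho$ is strongly convex and smooth with bounded condition number, a suitably tuned Gaussian random walk has spectral gap at least of order $1/d$ [ALPW24, Theorem 1]. Then $S_n$ has worst-case mean squared error $O(d/n)$.

## 4 The largest possible gain

We return to a general state space and to arbitrary proposals satisfying Assumption 1. By (1), the weights that determine $\sigma_A^2$ also determine the Dirichlet form. This yields bounds on $\sigma_S^2$ that contain no correlation term either.

**Lemma 12.** Let $f\in L^2(\mu)$, and let $\theta\colon G\times G\to[0,\infty)$ be measurable and symmetric with
$$\int_Bf_c\,\mathrm d\mu\le\iint_{B\times B^c}\theta\qquad\text{for all }B\in\mathcal G .$$
Then $\sigma_S^2(f)+\operatorname{Var}_\mu(f)\le2\iint\theta^2w$.

*Proof.* Let $g\in L^2(\mu)$ and write $g=\int_{\mathbb R}(\mathbf 1\{g>t\}-\mathbf 1\{t<0\})\,\mathrm dt$. Since $f_c$ has mean zero, Fubini's theorem and the hypothesis give
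$$
2\,\mathbb E_\mu(f_cg)=2\int_{\mathbb R}\int_{\{g>t\}}f_c\,\mathrm d\mu\,\mathrm dt\le\iint\theta(x,y)\,|g(x)-g(y)| .
$$
By (1) and the inequality of arithmetic and geometric means, this is at most
$$
\mathcal E(g)+\frac12\iint\theta(x,y)^2\max\{w(x,y),w(y,x)\}\le\mathcal E(g)+\iint\theta^2w,
$$
where the last step uses the symmetry of $\theta$. Now apply Proposition 3. ∎

For $f\in L^2(\mu)$ that is not almost everywhere constant, define
$$
Q_f(B)=\iint_{B\times B^c}\min\{|f_c(x)|,|f_c(y)|\},\qquad
\Lambda(f)=\sup_B\frac{\int_Bf_c\,\mathrm d\mu}{Q_f(B)} .
$$
The supremum is over the sets with $\int_Bf_c\,\mathrm d\mu>0$. For such a set, $f_c$ is nonzero with positive measure on both $B$ and $B^c$, so $Q_f(B)>0$.

**Theorem 13.** For every $\mu$ and every such $f$,
$$\sup_P\frac{\sigma_S^2(f)}{\sigma_A^2(f)}=2\Lambda(f)^2,$$
where $P$ runs through the proposal kernels with $\sigma_A^2(f)<\infty$. Moreover,
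$$
\frac{\|f_c\|_{L^\infty(\mu)}}{\mathbb E_\mu|f_c|}\le\Lambda(f)\le\frac{2\|f_c\|_{L^\infty(\mu)}}{\mathbb E_\mu|f_c|}. \tag{7}
$$

*Proof.* For the upper bound we may assume $\Lambda(f)<\infty$. Lemma 12 applies with $\theta(x,y)=\Lambda(f)\min\{|f_c(x)|,|f_c(y)|\}$. Since $\theta(x,y)\le\Lambda(f)|f_c(y)|$, it gives $\sigma_S^2(f)\le2\Lambda(f)^2\sigma_A^2(f)$.

For the lower bound fix $B$ with $\int_Bf_c\,\mathrm d\mu>0$. A move between two states is rare as soon as one of its two directions is rarely proposed. We make that direction the one that costs $A_n$ less. Let
$$
D=\{(x,y)\in B\times B^c:|f_c(y)|\le|f_c(x)|\}\cup\{(x,y)\in B^c\times B:|f_c(y)|<|f_c(x)|\}.
$$
For $x\in B$ and $y\in B^c$, exactly one of $(x,y)$ and $(y,x)$ lies in $D$. Thus $\iint_D|f_c(y)|=Q_f(B)$.

Define $P(x,\mathrm dy)=k(x,y)\mu(\mathrm dy)$ by $k(x,y)=\varepsilon(|f_c(y)|+\varepsilon)$ on $D$ and $k(x,y)=k_0(x)$ off $D$, with $k_0(x)$ chosen so that the total mass is one. This is possible for small $\varepsilon>0$ because $0<\mu(B)<1$, and then $k_0\ge1/2$. Assumption 1 holds, and $w=1/k$ almost everywhere. Therefore
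$$
\sigma_A^2(f)\le\frac{Q_f(B)}\varepsilon+2\operatorname{Var}_\mu(f),\qquad
\mathcal E(\mathbf 1_B)\le\iint_Dk\le\varepsilon\,(Q_f(B)+\varepsilon).
$$
By (2) with $g=\mathbf 1_B$,
$$
\liminf_{\varepsilon\to0}\frac{\sigma_S^2(f)}{\sigma_A^2(f)}\ge2\left(\frac{\int_Bf_c\,\mathrm d\mu}{Q_f(B)}\right)^2 .
$$
Taking the supremum over $B$ proves the identity.

It remains to show (7). Put $a=\int_B|f_c|\,\mathrm d\mu$ and $b=\int_{B^c}|f_c|\,\mathrm d\mu$. Then
$$
\int_Bf_c\,\mathrm d\mu\le\min\{a,b\}\le\frac{2ab}{a+b}=\frac{2}{\mathbb E_\mu|f_c|}\iint_{B\times B^c}|f_c(x)f_c(y)| . \tag{8}
$$
The last integral is at most $\|f_c\|_{L^\infty(\mu)}Q_f(B)$, which gives the upper estimate. For the lower one, note that $\Lambda(-f)=\Lambda(f)$, so we may assume $\operatorname{ess\,sup}f_c=\|f_c\|_{L^\infty(\mu)}$. For $0<t<\operatorname{ess\,sup}f_c$, the set $B=\{f_c>t\}$ satisfies $\int_Bf_c\,\mathrm d\mu\ge t\mu(B)>0$ and $Q_f(B)\le\mu(B)\,\mathbb E_\mu|f_c|$. Hence $\Lambda(f)\ge t/\mathbb E_\mu|f_c|$. ∎

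The error bound of Proposition 2 also holds for the classical estimator, up to a factor of two.

**Corollary 14.**

1. If $|f|\le1$, then $\sigma_S^2(f)\le8\kappa$. If in addition $X_1\sim\mu$, then $\mathbb E|S_n(f)-\mathbb E_\mu(f)|^2\le8\kappa/n$ for all $n$.
2. If $\mu$ has no atoms, then every proposal satisfies
$$\sup_{|f|\le1}\sigma_S^2(f)\le8\sup_{|f|\le1}\sigma_A^2(f).$$
There is no such $\mu$ for which the constant $8$ can be lowered.

*Proof.* **To 1.:** We have $\int_Bf_c\,\mathrm d\mu=\iint_{B\times B^c}(f(x)-f(y))$. Lemma 12 therefore applies with $\theta=2$ and gives $\sigma_S^2(f)+\operatorname{Var}_\mu(f)\le8\kappa$. For $-1\le z<1$,
$$
\frac1n\sum_{i,j=1}^nz^{|i-j|}=\frac{1+z}{1-z}-\frac{2z(1-z^n)}{n(1-z)^2}\le\frac{1+z}{1-z}+1 .
$$
Integrating against the spectral measure of $f_c$ w.r.t. $K$ yields $n\operatorname{Var}S_n(f)\le\sigma_S^2(f)+\operatorname{Var}_\mu(f)$.

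**To 2.:** Partition $G$ into sets $B_i$, $i\in\mathbb Z/4\mathbb Z$, of measure $1/4$, and let $h=(-1)^i$ on $B_i$. Then $\sigma_A^2(h)=\kappa$ for every proposal, so the inequality follows from part 1.

For sharpness, let $0<\varepsilon<1$ and $P(x,\mathrm dy)=k(x,y)\mu(\mathrm dy)$, with $k=\varepsilon$ on $\bigcup_iB_i\times B_{i+1}$ and $k=(4-\varepsilon)/3$ elsewhere. The integral $\int w(x,y)\mu(\mathrm dx)$ takes the same value for almost all $y$, and for $|f|\le1$ we get
$$\sigma_A^2(f)=\Big(\frac1{4\varepsilon}+\frac9{4(4-\varepsilon)}\Big)\operatorname{Var}_\mu(f)\le\frac1{4\varepsilon}+1 .$$
On the other hand $\mathcal E(h)=\varepsilon$, so (2) gives $\sigma_S^2(h)\ge2/\varepsilon-1$. Let $\varepsilon\to0$. ∎

**Remark 15.** For an independence proposal, $w(x,y)$ does not depend on $x$. By (8), Lemma 12 applies with $\theta(x,y)=2|f_c(x)f_c(y)|/\mathbb E_\mu|f_c|$. It gives, also for unbounded $f$,
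$$\sigma_S^2(f)\le\frac{8\operatorname{Var}_\mu(f)}{(\mathbb E_\mu|f_c|)^2}\,\sigma_A^2(f).$$
This is a converse to the inequality $\sigma_A^2\le\sigma_S^2$ of [DL18], with a constant that does not depend on the proposal. By Theorem 13, no such converse holds for unbounded $f$ if the proposal may depend on the state.

## 5 Examples

The first example shows that the initial state must be treated separately in Theorem 10.

**Example 16** (A chain that does not move). Let $\mu=\mathcal N(0,I)$, $P(x,\cdot)=\mathcal N(x,I)$ and $X_1=0$. While the chain stays at the origin, each proposal is drawn from $\mu$ and has weight one. A proposal is accepted with probability $\mathbb E\,e^{-|Y_1|^2/2}=2^{-d/2}$. So, outside an event of probability at most $n2^{-d/2}$, the estimator $A_n$ coincides with plain Monte Carlo based on independent samples from $\mu$. The origin is a perfect centre for the proposal. Theorem 10 says that, whatever the target, a random walk is unlikely to move to such a centre.

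The second example shows that the extremal gain does not require artificial proposals.

**Example 17** (Estimating a probability). Let $f=\mathbf 1_B$ with $\mu(B)=t\in(0,1/2]$. The set $B$ itself gives $\Lambda(f)\ge1/t$, and (7) gives $\Lambda(f)\le1/t$. The largest possible gain is therefore $2/t^2$.

For $t=1/2$ the value $8$ is approached by a Gaussian random walk on $\mathbb R$. Let $L>1$, and let $\mu$ be the equal mixture of the uniform distributions on $[0,\delta]$ and $[L,L+\delta^2]$. Let $P(x,\cdot)=\mathcal N(x,1)$, and let $h$ be $-1$ on the first interval and $1$ on the second. If $\varphi$ denotes the standard normal density, then as $\delta\to0$,
$$
\delta^2\sigma_A^2(h)\to\frac18\Big(\frac1{\varphi(0)}+\frac1{\varphi(L)}\Big),\qquad \delta^{-2}\mathcal E(h)\to2\varphi(L).
$$
By (2), the lower limit of $\sigma_S^2(h)/\sigma_A^2(h)$ is at least $8/(1+e^{-L^2/2})$, which tends to $8$ as $L\to\infty$.

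## 6 Conclusion

The absence of autocorrelation from $\sigma_A^2$ is worth a factor that we have computed exactly. For a bounded integrand this factor is bounded uniformly over all proposals, because weights that give $A_n$ a small variance also prevent bottlenecks in the chain. With random walk proposals, the deterioration observed in [RS20] occurs for all targets. The asymptotic variance obeys an exponential lower bound, and with Gaussian increments no step size or preconditioning avoids an exponential sample size.

The constant $c$ obtained in Theorem 10 is very small, and we have not determined its optimal value. In moderate dimensions, Theorem 5 is the informative bound. Section 3 does not cover Langevin proposals, whereas Section 4 does. None of the results applies to the mixture weights of Schuster and Klebanov [SK21], which use all states of the chain at once.
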